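\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-independent sparsification\\ by maximizing determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the sparsification theorem of Chkifa, Dolbeault, Krieg and Ullrich, which extends that of Batson, Spielman and Srivastava to two families of functions, one of them possibly infinite. Instead of adding points one at a time between moving barriers, we take points and weights that maximize a product of powers of two determinants, and read both frame bounds off the optimality conditions. The argument gives the theorem in full generality and slightly sharpens its constants.
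\end{abstract}

\section{Introduction}
\label{sec:intro}

The sparsification of sums of rank-one matrices has become a standard tool for discretizing norms and for recovering functions from samples. Here, we show that a central result of this kind follows from an elementary extremal argument.

By a \emph{design} on a set $D$, we mean $n$ points $x_1,\dots,x_n\in D$, not necessarily distinct, together with weights $w_1,\dots,w_n\geq 0$. Given two families $a$ and $b$ of complex-valued functions on $D$, written as columns, we associate with each design the matrices
\[
G:=\sum_{i=1}^n w_i\,a(x_i)a(x_i)^*
\quad\text{and}\quad
\Gamma:=\sum_{i=1}^n w_i\,b(x_i)b(x_i)^*.
\]
The goal is to make the smallest eigenvalue $\lmin(G)$ large while keeping the largest eigenvalue $\lmax(\Gamma)$ small. The case $b=a$ is due to Batson, Spielman and Srivastava.

\begin{prop}[\cite{BSS}, Theorem 3.1]
\label{prop:BSS}
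If $a_1,\dots,a_m$ are orthonormal for the uniform distribution on a finite set and $n>m$, then some design places all eigenvalues of $G$ between $(1-\sqrt{m/n})^2$ and $(1+\sqrt{m/n})^2$.
\end{prop}

Boutsidis, Drineas and Magdon-Ismail \cite[Lemma~13]{BDM} observed that the upper bound may be imposed on a second orthonormal family. Chkifa, Dolbeault, Krieg and Ullrich then replaced the size of that family by an effective dimension. Their result, which we prove anew, reads as follows.

\begin{theorem}[\cite{CDKU}, Theorem 3]
\label{thm:main}
Consider square-integrable functions $a=(a_1,\dots,a_m)^\top$ and $b=(b_k)_{k\in\II}^\top$ on a measure space $(D,\mu)$, with $\II$ finite or countable. Suppose that
\[
I:=\int_D aa^*\,d\mu
\quad\text{and}\quad
J:=\int_D bb^*\,d\mu
\]
are positive definite with $\Tr(J)<\infty$, and put $M:=\Tr(J)/\lmax(J)$. For every $n\geq m$, there is a design with $n$ points and positive weights such that
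\[
\lmin(G)\geq\left(1-\sqrt{\frac{m-1}{n}}\right)^2\lmin(I)
\]
and
\[
\lmax(\Gamma)\leq\left(1+\sqrt{\frac{M-1}{n}}\right)^2\lmax(J).
\]
\end{theorem}

The proof in \cite{CDKU}, the only one we know of, extends the barrier method of \cite{BSS} and selects the points in $n$ successive steps. We select them all at once. Given real parameters $p>m$ and $q>0$, we maximize
\begin{equation}
\label{eq:F}
F:=\alpha^{1-m/p}\,\det(G-\alpha)^{1/p}\,\det(1-\Gamma)^{1/q}
\end{equation}
over all designs and all numbers $\alpha\geq0$ that are \emph{admissible}, meaning that $G\succcurlyeq\alpha$ and $\Gamma\preccurlyeq1$. Here, scalars stand for multiples of the identity, and $\preccurlyeq$ is the positive semi-definite order. The outcome is our main statement.

\begin{prop}
\label{prop:main}
Consider the setting of Theorem~\ref{thm:main}, where $J\neq0$ need not be definite. For $m\leq p<n+1$ and $q\geq0$, put
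\[
c_p:=\frac{(n+1-p)(p-m+1)}{p}
\quad\text{and}\quad
C_q:=\frac{(n+q)(M+q)}{1+q}.
\]
Then, with the infimum taken over all designs for which $G$ is invertible,
\begin{equation}
\label{eq:kappa}
\kappa:=\inf\frac{\lmax(\Gamma)}{\lmin(G)}
\,\leq\,\frac{C_q}{c_p}\cdot\frac{\lmax(J)}{\lmin(I)}.
\end{equation}
If $D$ and $\II$ are finite, $b$ vanishes nowhere, $p>m$ and $q>0$, then $F$ has a maximizer, and the ratio $\lmax(\Gamma)/\lmin(G)$ of every maximizer obeys this bound.
\end{prop}

Theorem~\ref{thm:main} corresponds to $p=1+\sqrt{n(m-1)}$ and $q=\sqrt{n(M-1)}$.

\begin{remark}[Comparison with the original proof]
There is no induction, and hence there are no initial matrices, increments or potentials to maintain. The Sherman--Morrison updates of \cite[Lemma~17]{CDKU} give way to one $2\times2$ determinant, and the second-order trace inequalities of \cite[Lemma~18]{CDKU} are not needed. The main new device of \cite{CDKU}, an upper potential weighted by $J$ with a barrier moving in the direction of $J$, also disappears. In fact, $F$ does not involve $\mu$, and the effective dimension enters only through the one-line estimate \eqref{eq:effective}. Finally, we need no inverses of infinite matrices and no modified constructions for $m=1$ or $M<1+1/n$. In return, we use a routine approximation by finite sets and check the trivial case $m=M=1$ by hand.
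\end{remark}

\begin{remark}[Related work]
Several ingredients come from optimal design. Deriving a pointwise inequality from a maximal determinant goes back to Kiefer and Wolfowitz \cite{KW}, and exchanging one point at a time is the method of Fedorov \cite{Fedorov}. The closest argument we know is that of Madan, Singh, Tantipongpipat and Xie \cite{MSTX}. For unit weights and the objective $\det G$, they sum the exchange inequalities over the design to obtain $a(x)^*G^{-1}a(x)\leq m/(n+1-m)$. Our inequality \eqref{eq:pointwise} is a two-sided analogue of this. Exchange methods with other potentials give lower frame bounds in \cite{ALSW,LZ}, and maximal determinants give exact discretizations with about $m^2$ points in \cite{BKPSU}.

The function $\log F$ is built from the usual logarithmic barriers of semi-definite programming. The comparison of two quadratic forms by averaging over $\mu$ is as in \cite{BSS}. Using the gap between barrier and spectrum to reach $m-1$ and $M-1$ is taken from \cite{CD,CDKU}. Other proofs of Proposition~\ref{prop:BSS}, up to constant factors in the number of points, use regret minimization \cite{ALO} or partial colorings, see, e.g., \cite{RR,Vaughn}. What appears to be new here is the functional \eqref{eq:F}, and the fact that its maximizers satisfy both frame bounds.
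\end{remark}

Section~\ref{sec:discretization} records what is gained from the freedom in $p$ and $q$. Section~\ref{sec:proof} contains the complete proof, which uses none of the results cited above. Section~\ref{sec:construction} explains how it leads to an exchange algorithm.

\section{Norm discretization}
\label{sec:discretization}

The parameters that give Theorem~\ref{thm:main} are not the best ones. For instance, if $n=m$, then $p=m$ yields $c_p=1/m$, whereas the theorem corresponds to the value $(\sqrt m-\sqrt{m-1})^2\sim1/(4m)$. For $n>m$ and $b=a$, we obtain the following sharpening of Proposition~\ref{prop:BSS}.

\begin{coro}
Let $V_m\subset L_2(D,\mu)$ be an $m$-dimensional space of functions, $n>m\geq2$ and $0<\eps<1$. There is a design such that every $f\in V_m$ with $\|f\|_2=1$ satisfies
\[
(1-\eps)\big(\sqrt{n+1}-\sqrt{m-1}\big)
\leq\sqrt{\sum_{i=1}^n w_i|f(x_i)|^2}
\leq\sqrt{n-1}+\sqrt{m-1}.
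\]
\end{coro}

\begin{proof}
Let $a=b$ be an orthonormal basis of $V_m$, so that $M=m$ and the sum above lies between $\lmin(G)$ and $\lmax(G)$. The values $p=\sqrt{(n+1)(m-1)}$ and $q=\sqrt{(n-1)(m-1)}-1$ satisfy $m\leq p<n+1$ and $q\geq0$, and give
\[
c_p=\big(\sqrt{n+1}-\sqrt{m-1}\big)^2
\quad\text{and}\quad
C_q=\big(\sqrt{n-1}+\sqrt{m-1}\big)^2.
\]
Take a design that nearly attains the infimum in \eqref{eq:kappa}, and scale its weights so that $\lmax(G)=C_q$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:main} and Theorem~\ref{thm:main}}
\label{sec:proof}

We write $|\cdot|$ for the norms of $\C^m$ and $\ell_2(\II)$. Since $\int|b|^2\,d\mu=\Tr(J)$ is finite, we may discard a null set and assume that $b(x)\in\ell_2(\II)$ for all $x\in D$.

\subsection{Recap on determinants}

Let $A$ be a finite positive definite matrix, and let $y,z$ be vectors.
\begin{enumerate}
\item[(i)] The derivative of $\log\det$ at $A$ in a self-adjoint direction $H$ is $\Tr(A^{-1}H)$.
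\item[(ii)] We have
\[
\frac{\det(A+yy^*-zz^*)}{\det A}
=(1+y^*A^{-1}y)(1-z^*A^{-1}z)+|y^*A^{-1}z|^2.
\]
This is $\det(1+PQ)=\det(1+QP)$ for $P=A^{-1}[y,z]$ and $Q=[y,-z]^*$.
\item[(iii)] If the quotient in (ii) is positive, then $A+yy^*-zz^*$ is positive definite. Indeed, its quadratic form is positive definite on $z^\perp$, so at most one of its eigenvalues fails to be positive.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:main}}

In Steps 1 to 3, we assume that $D$ and $\II$ are finite, that $b$ vanishes nowhere, and that $p>m$ and $q>0$.

There are finitely many choices of points, and the admissible weights and values of $\alpha$ form a compact set, because $w_i|b(x_i)|^2\leq1$ and $\alpha\leq\lmin(G)$. Hence $F$ has a maximizer. The maximum is positive: as $I$ is definite and $n\geq m$, we can choose points for which the $a(x_i)$ span $\C^m$, then small positive weights, and then a small $\alpha>0$. Fix a maximizer. Since $F>0$, we have $\alpha>0$, and
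\[
Y:=(G-\alpha)^{-1}
\quad\text{and}\quad
W:=(1-\Gamma)^{-1}
\]
exist and are positive definite. Put $u_i:=\sqrt{w_i}\,a(x_i)$ and $v_i:=\sqrt{w_i}\,b(x_i)$.

\medskip
\noindent\emph{Step 1: Varying $\alpha$ and the weights.}
The derivatives of $\log F$ with respect to $\alpha$ and to each positive weight vanish. By (i), this means that
\begin{equation}
\label{eq:stationary}
\alpha\Tr(Y)=p-m
\quad\text{and}\quad
\frac{u_i^*Yu_i}{p}=\frac{v_i^*Wv_i}{q}=:t_i\geq0.
\end{equation}
The second identity also holds if $w_i=0$. From $GY=1+\alpha Y$ and $\Gamma W=W-1$, we get
\begin{equation}
\label{eq:sums}
\sum_{i=1}^n t_i=\frac{\Tr(GY)}{p}=1
\quad\text{and therefore}\quad
\Tr(W-1)=\Tr(\Gamma W)=q.
\end{equation}
The eigenvalues of the positive semi-definite matrices $Y$ and $W-1$ are bounded by their traces. Thus,
\begin{equation}
\label{eq:eigenvalues}
\lmin(G)\geq\alpha+\frac{1}{\Tr(Y)}=\frac{p-m+1}{\Tr(Y)}
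\quad\text{and}\quad
\lmax(\Gamma)\leq\frac{q}{1+q}.
\end{equation}
It remains to bound $\Tr(Y)$.

\medskip
\noindent\emph{Step 2: Exchanging one point.}
Fix an index $i$ and a point $x\in D$, and abbreviate $a=a(x)$ and $b=b(x)$. Replace $(x_i,w_i)$ by $(x,w)$ with $w>0$, keeping everything else. By (ii) and \eqref{eq:stationary}, this multiplies $\det(G-\alpha)$ by
\[
(1+w\,a^*Ya)(1-pt_i)+w\,|a^*Yu_i|^2=1+p\,(wL_i-t_i),
\]
and it multiplies $\det(1-\Gamma)$ by at least
\[
(1+qt_i)(1-w\,b^*Wb)=1-q\,(wU_i-t_i),
\]
where
\[
L_i:=\frac{(1-pt_i)\,a^*Ya+|a^*Yu_i|^2}{p}
\quad\text{and}\quad
U_i:=\frac{(1+qt_i)\,b^*Wb}{q}\geq0.
\]
We claim that $L_i\leq U_i$. Otherwise, $L_i>0$ and $U_i\leq\rho L_i$ for some $\rho\in(0,1)$. For $w=(t_i+\eps)/L_i$, the two factors are then at least $1+p\eps$ and $1-q\rho\eps$. If $\eps>0$ is small, the new design is admissible by (iii), and $F$ is multiplied by at least
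\begin{equation}
\label{eq:gain}
(1+p\eps)^{1/p}(1-q\rho\eps)^{1/q}=1+(1-\rho)\,\eps+O(\eps^2)>1.
\end{equation}
This contradicts maximality.

\medskip
\noindent\emph{Step 3: Averaging.}
We sum $L_i\leq U_i$ over $i$. Since $\sum_i t_i=1$ and
\[
\sum_{i=1}^n|a^*Yu_i|^2=a^*YGYa=a^*(Y+\alpha Y^2)a\geq a^*Ya,
\]
we obtain
\begin{equation}
\label{eq:pointwise}
\frac{n+1-p}{p}\;a(x)^*Ya(x)\,\leq\,\frac{n+q}{q}\;b(x)^*Wb(x)
\qquad\text{for all }x\in D.
\end{equation}
Now we integrate. On the left, $\int a^*Ya\,d\mu=\Tr(IY)\geq\lmin(I)\Tr(Y)$. On the right, as $W-1\succcurlyeq0$ has trace $q$ by \eqref{eq:sums},
\begin{equation}
\label{eq:effective}
\int_D b^*Wb\,d\mu=\Tr(J)+\Tr\big(J(W-1)\big)\leq(M+q)\,\lmax(J).
\end{equation}
Hence
\[
\Tr(Y)\leq\frac{p}{n+1-p}\cdot\frac{(n+q)(M+q)}{q}\cdot\frac{\lmax(J)}{\lmin(I)}.
\]
Inserting this into \eqref{eq:eigenvalues} shows that the maximizer obeys the bound in \eqref{eq:kappa}.

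\medskip
\noindent\emph{Step 4: The general case.}
The right-hand side of \eqref{eq:kappa} is continuous in $p$, $q$ and the triple $(I,J,\Tr(J))$, where matrices carry the Hilbert--Schmidt norm. In particular, we may assume that $p>m$ and $q>0$.

The triple is the integral of the map $(aa^*,bb^*,|b|^2)$, which takes values in a separable real Hilbert space and has integrable norm. It therefore lies in the closed convex cone generated by the values of this map: otherwise, some continuous linear functional would be nonnegative on all values and negative on the integral. So the triple is approximated arbitrarily well by those of measures on finite subsets $D'\subset D$. This remains true if each vanishing value $b(x)$, $x\in D'$, is replaced by a sufficiently small nonzero vector.

Neither the restriction to $D'$ nor this replacement, which only enlarges $\Gamma$, can decrease $\kappa$. Steps 1 to 3 apply on $D'$ once the vectors $b(x)$ are expressed in an orthonormal basis of their finite-dimensional span. Passing to the limit gives \eqref{eq:kappa}.\qed

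\subsection{Proof of Theorem~\ref{thm:main}}

Write $m=1+nr^2$ and $M=1+ns^2$ with $0\leq r<1$ and $s\geq0$, and take $p=1+nr\in[m,n+1)$ and $q=ns$. Then
\begin{align*}
c_p&=n(1-r)\Big(1-r\cdot\frac{nr}{1+nr}\Big)\geq n(1-r)^2,\\
C_q&=n(1+s)\Big(1+s\cdot\frac{ns}{1+ns}\Big)\leq n(1+s)^2.
\end{align*}
Unless $r=s=0$, one of these inequalities is strict, so Proposition~\ref{prop:main} provides a design with
\[
\frac{\lmax(\Gamma)}{\lmin(G)}<\frac{(1+s)^2\,\lmax(J)}{(1-r)^2\,\lmin(I)}.
\]
Scaling the weights so that $\lmin(G)=(1-r)^2\lmin(I)$ gives both bounds. If some weights vanish, we move their points onto a point of positive weight and divide that weight among the copies.

If $r=s=0$, then $I$ is a scalar, and both $|a|^2/I$ and $|b|^2/\lmax(J)$ have integral one. Hence there is a point $x$ with $a(x)\neq0$ and $|b(x)|^2/\lmax(J)\leq|a(x)|^2/I$. Taking $x_i=x$ and $w_i=I/(n|a(x)|^2)$ for all $i$ gives $G=I$ and $\lmax(\Gamma)\leq\lmax(J)$.\qed

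\section{Construction of points and weights}
\label{sec:construction}

A global maximizer of $F$ may be hard to find, but the proof only uses optimality in the weights and $\alpha$, and under the exchange of a single point. In the finite setting of Steps 1 to 3, fix $\rho\in(0,1)$, start from points for which the $a(x_i)$ span $\C^m$, and repeat the following.
\begin{enumerate}
\item[(a)] Maximize $\log F$ over the weights and $\alpha$. This is a concave problem.
\item[(b)] If $U_i<\rho L_i$ for some index $i$ and some $x\in D$, replace $x_i$ by $x$. Otherwise, stop.
\end{enumerate}
At termination, Step 1 applies and $\rho L_i\leq U_i$ for all $i$ and $x$. By Step 3, the output obeys the bound in \eqref{eq:kappa} up to the factor $1/\rho$.

To count the exchanges, take $\eps=\frac{1-\rho}{2(p+q)}$ on the left of \eqref{eq:gain}. As $\log(1+z)\geq z-z^2$ for $z\geq-1/2$, each exchange followed by (a) increases $\log F$ by at least
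\[
(1-\rho)\,\eps-(p+q)\,\eps^2=\frac{(1-\rho)^2}{4(p+q)}.
\]
There are thus at most $4(p+q)(1-\rho)^{-2}\log(F_{\max}/F_0)$ exchanges, where $F_0$ is the value after the first execution of (a). We do not claim that this procedure is as fast as the greedy construction in \cite[Algorithm~1]{CDKU}.

\end{document}
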